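\documentclass[reqno,a4paper,oneside]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Med}{Med}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title[Sharp stability for the VCHE with nonconvex constraints]
{Sharp stability rates for optimal control of the viscous Camassa-Holm equations with nonconvex control constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49K40; 49K20; 76D55; 35Q35}
\keywords{viscous Camassa-Holm equations; optimal control; nonconvex constraints; stability; initial data; lower bounds.}

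\begin{abstract}
Anh and Giang studied the Lipschitz dependence of optimal controls on the initial velocity for the three-dimensional viscous Camassa-Holm equations, with control values in a closed convex set $\M\subset\R^3$. We determine how far convexity can be relaxed in velocity tracking with a quadratic control cost, a linear term being allowed. We consider local solutions that have quadratic growth in $L^1$ and satisfy a rank condition on the adjoint state, which is void for convex sets. For every closed nonconvex $\M$, these solutions persist under perturbations of the initial velocity that are small in $H^2$. Their sharp modulus of stability in $L^2$ is one of $\eps$, $\eps\sqrt{\log(1/\eps)}$ and $\sqrt\eps$. The first case occurs exactly when $\M$ is a closed convex set with pairwise disjoint round holes. For suitable data, the rates are attained by unique global solutions at every initial velocity in an open set. We also find the sharp rates in $L^r$, $1\le r<\infty$, and a criterion for Lipschitz stability for general control costs that are lower semicontinuous and quadratically coercive.
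\end{abstract}
\maketitle

\section{INTRODUCTION}
Let $\Omega\subset\R^3$ be a bounded domain with $C^\infty$ boundary, fix $T,\nu,\alpha>0$, and put $Q=\Omega\times(0,T)$. Write $A$ for the Stokes operator and $\Lambda=I+\alpha^2A$. We minimize
\begin{equation}\tag{\textbf{P}}
J(h)=\frac12\int_Q|u-u_d|^2\,dxdt+\int_Q\big(g(h)-a\cdot h\big)\,dxdt
\end{equation}
over $h\in\mathbb L^2(Q)=L^2(Q)^3$, where $u$ solves the viscous Camassa-Holm equations (VCHE)
\begin{equation}\label{state}
\begin{cases}
\partial_t\Lambda u+\nu A\Lambda u+\nabla p=u\times(\nabla\times\Lambda u)+h,\quad \nabla\cdot u=0&\text{in }Q,\\
u=Au=0&\text{on }\partial\Omega\times(0,T),\\
u(0)=u_0\in D(A).
\end{cases}
\end{equation}
Here $u_d\in\mathbb L^2(Q)$ and $a\in C(\overline Q)^3$. The following assumption is in force throughout.

\smallskip
$(\mathbf A)$ The function $g:\R^3\to\R\cup\{+\infty\}$ is lower semicontinuous, $g\not\equiv+\infty$, and $g(m)\ge c_0|m|^2-C_0$ with $c_0>0$.
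\smallskip

The main example, for a nonempty closed set $\M\subset\R^3$ and $\gamma>0$, is
\begin{equation}\label{gM}
g(m)=\frac\gamma2|m|^2\quad\text{if }m\in\M,\qquad g(m)=+\infty\quad\text{otherwise.}
\end{equation}
With $a=0$ this is the standard tracking problem under the constraint $h(x,t)\in\M$. A general $a$ amounts to penalizing the distance from the reference control $a/\gamma$.

The VCHE, also known as the LANS-$\alpha$ equations, model the averaged motion of a turbulent fluid. Their global well-posedness was established in \cite{FHT,MS,CPS}.

Stability of optimal controls with respect to initial data was studied by Casas and Tr\"oltzsch \cite{CT} for semilinear parabolic equations. Anh and Giang \cite{AG} carried that approach over to the VCHE. For closed convex $\M$, and under a second-order sufficient condition, their Theorem 4.3 states that
\begin{equation}\label{AGest}
\|h_\phi-\hat h\|_{\mathbb L^2(Q)}\le C\|\phi\|_{\mathbb L^2(\Omega)},
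\end{equation}
where $\hat h$ and $h_\phi$ are local solutions for $u_0$ and $u_0+\phi$. H\"older estimates in $L^1$ for bang-bang controls of the two-dimensional Navier-Stokes equations are given in \cite{DJNS}, and the dependence of VCHE controls on a sparsity parameter is treated in \cite{G}. All these works assume convex constraints. Finite control sets have been approached by convex relaxation \cite{CK,CTW}. We know of no earlier characterization of the control sets for which \eqref{AGest} holds.

We give such a characterization in the class of \emph{regular} solutions (Definition \ref{regular}). These have quadratic growth in $L^1(Q)$ and satisfy a rank condition on the adjoint state, which is void for \eqref{gM} with $\M$ convex. Let $\Med(\M)$ be the medial axis, that is, the set of points with more than one nearest point in $\M$. For the cost \eqref{gM} with $\M$ closed and nonconvex, the best possible right-hand side in \eqref{AGest} has the following order, where $\eps=\|\phi\|_{\mathbb L^2(\Omega)}$.
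\[
\begin{array}{c|c|l}
\dim_H\Med(\M)&\text{sharp order}&\text{examples of }\M\\ \hline
0&\eps&\text{sphere, spherical shell}\\
1&\eps\sqrt{\log(1/\eps)}&\text{circle, circular cylinder}\\
2&\sqrt\eps&\text{finite sets}
\end{array}
\]
There are no other cases. The first occurs exactly when $\M$ is obtained from a closed convex set by removing pairwise disjoint open balls contained in it. The lower bounds hold for all $\Omega,T,\nu,\alpha,\gamma$ and suitable $a,u_d$, at every initial velocity in an open set. They use three fixed smooth directions of perturbation, so a stronger norm on $\phi$ does not help. We can take $a=0$ whenever $0\notin\overline{\Med(\M)}$. The full statement, in every $L^r$ with $1\le r<\infty$, is Theorem \ref{main}.

The rates come from a two-sided result for every $g$ satisfying $(\mathbf A)$: the modulus of stability of regular solutions is the $L^r$ modulus of oscillation of the gradient of the conjugate of $g$. Two difficulties arise. Without convexity the direct method does not provide solutions of the perturbed problems. In the lower bound, the change of the control acts back on the adjoint state and could cancel the effect of the perturbation.

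Several ideas are borrowed. Obtaining growth in $L^1$ from a transversal switching function is familiar in bang-bang theory \cite{F,CWW}; see \cite{WW} for second-order conditions for such growth. Our geometric computation rests on the Steiner formula of Colesanti and Hug \cite{CH}. The integrality of the dimension in the table is analogous to a theorem of Itoh and Tanaka \cite{IT} on cut loci. That an isolated point of the medial axis is the centre of a round hole is classical \cite{Mo,WF,AC}.

Section 2 collects the estimates for the equations and for the conjugate of $g$. Section 3 proves existence and upper bounds for the perturbed problems, and Section 4 constructs the examples. Section 5 computes the rates for closed sets.

\section{PRELIMINARIES AND AUXILIARY RESULTS}
\subsection{Function spaces and the nonlinear term}
Let $\mathcal V$ be the space of smooth solenoidal fields with compact support in $\Omega$, and let $\mathcal P$ be the Leray projection. Put $V_s=D(A^{s/2})$ and $|v|_s=\|A^{s/2}v\|_{\mathbb L^2(\Omega)}$, and let $V_{-1}$ be the dual of $V_1$. For $s=1,2,3$ the norm $|\cdot|_s$ is equivalent to the $H^s$ norm on $V_s$. We write $\|\cdot\|_r$ for the norm of $L^r(Q)$, abbreviate $L^p(0,T;V_s)$ to $L^p(V_s)$, and set
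\[
W=L^2(V_3)\cap H^1(0,T;V_1)\hookrightarrow C([0,T];V_2)\hookrightarrow C(\overline Q)^3 .
\]
Constants may always depend on $\Omega,T,\nu,\alpha$ and $g$.

Let $b(u,v,w)=\int_\Omega (u\cdot\nabla)v\cdot w\,dx$ and $\widetilde b(u,v,w)=b(u,v,w)-b(w,v,u)$. For $z,w,\xi\in V_3$ define
\[
\Gamma(z,w;\xi)=\widetilde b(z,\Lambda w,\xi)+\widetilde b(w,\Lambda z,\xi).
\]

\begin{lemma}
The form $\Gamma$ satisfies, and extends by continuity according to, the bounds
\begin{align}
|\Gamma(z,w;\xi)|&\le C|z|_1|w|_1|\xi|_2^{1/2}|\xi|_3^{1/2},\label{G1}\\
|\Gamma(z,w;\xi)|&\le C|z|_2|w|_0|\xi|_3.\label{G2}
\end{align}
\end{lemma}
\begin{proof}
The field $[\xi,z]=(\xi\cdot\nabla)z-(z\cdot\nabla)\xi$ belongs to $V_1$. Hence
\[
\widetilde b(z,\Lambda w,\xi)=(\Lambda w,[\xi,z])=(w,[\xi,z])+\alpha^2(\nabla w,\nabla[\xi,z]).
\]
After symmetrizing in $z$ and $w$, the terms $\xi\cdot\nabla(z\cdot w+\alpha^2\nabla z:\nabla w)$ integrate to zero. What remains is the sum of
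\[
\int_\Omega\Big(-w_iz_l\partial_l\xi_i+\alpha^2\partial_jw_i\big(\partial_j\xi_l\,\partial_lz_i-\partial_jz_l\,\partial_l\xi_i-z_l\,\partial_j\partial_l\xi_i\big)\Big)dx
\]
and the same expression with $z$ and $w$ exchanged. This sum is bounded by $C|z|_1|w|_1(\|\nabla\xi\|_{L^\infty}+\|\nabla^2\xi\|_{L^3})$, and Agmon's inequality and interpolation give \eqref{G1}. For \eqref{G2}, integrate by parts to remove the derivative from $w$, and use $H^2\cdot H^1\subset H^1$ and $H^1\cdot H^1\subset L^2$.
\end{proof}

\subsection{The state and adjoint equations}
For $(u_0,h)\in V_2\times\mathbb L^2(Q)$, problem \eqref{state} has a unique solution $u\in W$; see \cite{CPS,MS} and \cite[Section 2.2]{AG}. It satisfies
\begin{gather}
(\partial_tu+\nu Au,\Lambda\xi)+\tfrac12\Gamma(u,u;\xi)=(h,\xi)\qquad(\xi\in V_3),\label{weak}\\
\|u\|_{L^\infty(V_1)}+\|u\|_{L^2(V_2)}\le C\big(|u_0|_1+\|\mathcal Ph\|_2\big),\label{energy}
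\end{gather}
and bounded sets of data give bounded sets in $W$. These bounds follow by testing the Galerkin equations with $u$ and $Au$, because $\widetilde b(u,\Lambda u,u)=0$ and $|\widetilde b(u,\Lambda u,w)|\le C|u|_2|u|_3|w|_0$.

\begin{lemma}\label{backlem}
For $\bar u\in W$ and $F\in L^2(V_{-1})$, the problem
\begin{equation}\label{back}
-\partial_t\Lambda\xi+\nu A\Lambda\xi+\Gamma(\bar u,\cdot\,;\xi)=F,\qquad \xi(T)=0,
\end{equation}
has a unique solution $\xi\in W$, and
\[
\|\xi\|_W\le C\|F\|_{L^2(V_{-1})},\qquad \|\xi\|_{L^\infty(V_3)}\le C\|F\|_{L^2(V_0)}.
\]
The first constant depends only on a bound for $\|\bar u\|_{L^\infty(V_1)}$, and the second only on a bound for $\|\bar u\|_{L^2(V_2)}$.
\end{lemma}
\begin{proof}
Use Galerkin approximations in the eigenbasis of $A$, and test with $A\xi$ and $A^2\xi$. The dissipative term controls $\nu\alpha^2|\xi|_3^2$ and $\nu\alpha^2|\xi|_4^2$, respectively. By \eqref{G1} and \eqref{G2},
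\begin{align*}
|\Gamma(\bar u,A\xi;\xi)|&\le\tfrac14\nu\alpha^2|\xi|_3^2+C|\bar u|_1^4|\xi|_2^2,\\
|\Gamma(\bar u,A^2\xi;\xi)|&\le\tfrac14\nu\alpha^2|\xi|_4^2+C|\bar u|_2^2|\xi|_3^2 .
\end{align*}
Gronwall's inequality gives the spatial bounds, and the equation then bounds $\partial_t\xi$ in $L^2(V_1)$. The first test is legitimate for every solution in $W$, which gives uniqueness.
\end{proof}

The \emph{adjoint state} $\lambda$ of $(u_0,h)$ is the solution of \eqref{back} with $\bar u=u$ and $F=u-\mathcal Pu_d$. We write $G(u)=\frac12\|u-u_d\|_2^2$.

\begin{lemma}\label{diff}
Let $(u,\lambda)$ and $(u',\lambda')$ correspond to $(u_0,h)$ and $(u_0+\phi,h+k)$. Put $z=u'-u$ and $\eta=\lambda'-\lambda$.

\noindent{\rm(i)} For $0<\tau\le T$, with $C$ depending only on bounds for $u,u'$ in $L^\infty(V_1)$,
\[
\|z\|_{L^2(V_1)}\le C(\|k\|_1+|\phi|_0),\qquad \|z\|_{L^2(0,\tau;V_1)}\le C\tau^{1/4}(\|k\|_1+|\phi|_1).
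\]
{\rm(ii)} We have $\|\eta\|_W\le C(\|k\|_1+|\phi|_0)$, with $C$ depending only on $\|u_d\|_2$ and on bounds for the data in $V_1\times\mathbb L^2(Q)$.

\noindent{\rm(iii)} If $\phi=0$, then $G(u')-G(u)=\int_Q\lambda\cdot k+\frac12\|z\|_2^2-\frac12\int_0^T\Gamma(z,z;\lambda)\,dt$.

\noindent{\rm(iv)} Fix $(u_0,h)$. If $(\phi,k)$ stays bounded in $V_2\times\mathbb L^2(Q)$ and $\|k\|_1+|\phi|_0\to0$, then $z\to0$ in $L^\infty(V_1)$, and $\eta\to0$ in $L^\infty(V_3)$ and in $W^{1,\infty}(Q)$.
\end{lemma}
\begin{proof}
(i) Let $\xi$ solve \eqref{back} with $\bar u=(u+u')/2$. Subtract the equations \eqref{weak} for $u'$ and $u$ and integrate in time. This gives
\[
\int_0^T\langle F,z\rangle\,dt=\int_Qk\cdot\xi+(\phi,\Lambda\xi(0)),
\]
and the first bound follows by duality. If $F$ vanishes for $t>\tau$, so does $\xi$. In that case $\sup_t|\xi|_1\le C\tau^{1/2}\|F\|_{L^2(V_{-1})}$, and Agmon's inequality gives $\|\xi\|_\infty\le C\tau^{1/4}\|F\|_{L^2(V_{-1})}$. This proves the second bound.

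(ii) The function $\eta$ solves \eqref{back} with $\bar u=u'$ and $F=z-\Gamma(z,\cdot\,;\lambda)$. Since $\lambda$ is bounded in $L^\infty(V_3)$, the claim follows from \eqref{G1} and (i).

(iii) Test the equation of $\lambda$ with $z$, and use
\[
\tfrac12\Gamma(u',u';\lambda)-\tfrac12\Gamma(u,u;\lambda)=\Gamma(u,z;\lambda)+\tfrac12\Gamma(z,z;\lambda).
\]

(iv) The function $z$ is bounded in $H^1(0,T;V_1)$ and tends to zero in $L^2(V_1)$, hence also in $L^\infty(V_1)$. Next,
\[
-\partial_t\eta+\nu A\eta=\Lambda^{-1}F_1,\qquad F_1=z-\Gamma(z,\cdot\,;\lambda)-\Gamma(u',\cdot\,;\eta).
\]
By \eqref{G2}, $F_1$ is bounded in $L^\infty(V_0)$. By \eqref{G1} and (ii), it tends to zero in $L^\infty(V_{-1})$. So $\Lambda^{-1}F_1\to0$ in $L^\infty(V_{7/4})$. Duhamel's formula and the bound $|e^{-\nu sA}v|_{11/3}\le Cs^{-23/24}|v|_{7/4}$ give $\eta\to0$ in $L^\infty(V_{11/3})$, and then $\partial_t\eta\to0$ in $L^\infty(V_{5/3})$. Finally, $V_{5/3}\subset L^\infty(\Omega)^3$ and $V_3\subset W^{1,\infty}(\Omega)^3$.
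\end{proof}

\subsection{The conjugate of the control cost}
For $y,m\in\R^3$ put
\[
f(y)=\max_{m'\in\R^3}\big(y\cdot m'-g(m')\big),\qquad E(y,m)=g(m)+f(y)-y\cdot m\ge0 .
\]
By $(\mathbf A)$, the maximum is attained, $f$ is finite and convex, and $|p|\le C(1+|y|)$ for $p\in\partial f(y)$. If $E(y,m)=0$, then $m\in\partial f(y)$. In particular $E(y,\nabla f(y))=0$ wherever $f$ is differentiable. For $\eps>0$ and a bounded Borel set $X\subset\R^3$, define
\[
\osc(y,\eps)=\diam\partial f\big(\overline B(y,\eps)\big),\qquad \omega_r(\eps,X)=\|\osc(\cdot,\eps)\|_{L^r(X)}.
\]
The function $\osc$ is upper semicontinuous, and $\Delta f$ is a nonnegative Radon measure.

\begin{lemma}\label{conv}
Let $y\in\R^3$, $p\in\partial f(y)$ and $\eps>0$.

\noindent{\rm(i)} $c\,\Delta f(B(y,\eps/2))\le\eps^2\osc(y,\eps)\le C\Delta f(B(y,4\eps))$.

\noindent{\rm(ii)} $\omega_1(\eps,B(0,R))\le CR^3\eps$ for all $R\ge1$.

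\noindent{\rm(iii)} $E(y,m)\ge\eps|m-p|-\eps\osc(y,\eps)$ for all $m\in\R^3$.

\noindent{\rm(iv)} Let $v_1,\dots,v_6$ lie within distance $\eps$ of the six vectors $\pm6\eps e_i$, respectively, and let $p_j\in\partial f(y+v_j)$. Then $\osc(y,\eps)\le14\max_j|p_j-p|$.
\end{lemma}
\begin{proof}
The function $\tilde f(v)=f(y+v)-f(y)-p\cdot v$ is convex and nonnegative. The subgradient inequality gives
\begin{equation}\label{tilde}
\tilde f(v)\le v\cdot(p'-p)\ \text{ for }p'\in\partial f(y+v),\qquad \osc(y,\eps)\le\frac2\eps\max_{|v|\le2\eps}\tilde f(v).
\end{equation}

(i) For the left inequality, test $\Delta\tilde f$ with a cut-off function and use $|\nabla\tilde f|\le\osc(y,\eps)$ on $B(0,\eps)$. For the right one, test with $(16\eps^2-|v|^2)_+$:
\[
16\eps^2\Delta f(B(y,4\eps))\ge2\int_{B(0,4\eps)}v\cdot\nabla\tilde f\ge2\int_{B(0,4\eps)}\tilde f\ge c\,\eps^3\max_{|v|\le2\eps}\tilde f(v).
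\]
The last step is Jensen's inequality on $B(v,2\eps)$. Now apply \eqref{tilde}.

(ii) If $\eps\le R$, then (i) and Fubini's theorem give the bound $C\eps\Delta f(B(0,5R))\le C\eps R^2\osc(0,10R)\le C\eps R^3$. If $\eps>R$, then $\osc(\cdot,\eps)\le C\eps$ on $B(0,R)$.

(iii) From $E(y+v,m)\ge0$ we get $E(y,m)\ge v\cdot(m-p)-\tilde f(v)$. Take $v$ of length $\eps$ in the direction of $m-p$, and use \eqref{tilde}.

(iv) The convex hull of the $v_j$ contains $\overline B(0,2\eps)$, because its support function on unit vectors is at least $(6/\sqrt3-1)\eps$. On this hull, $\tilde f\le\max_j\tilde f(v_j)\le7\eps\max_j|p_j-p|$. Apply \eqref{tilde} again.
\end{proof}

Suppose that $\zeta\in C(\overline Q)^3$ satisfies $\int_Q\osc(\zeta,\eps)\le K\eps$ for all $\eps>0$. Letting $\eps\to0$ shows that $\nabla f(\zeta)$ is defined a.e.\ in $Q$. Integrating (iii) and optimizing in $\eps$, we obtain
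\begin{equation}\label{excess}
\int_QE(\zeta,h)\ge\frac1{4K}\|h-\nabla f(\zeta)\|_1^2\qquad\text{for all }h\in\mathbb L^2(Q).
\end{equation}

\subsection{Extremals and regular solutions}
The \emph{switching function} of $(u_0,h)$ is $\zeta=a-\lambda$. If $J(h)<\infty$, Lemma \ref{diff}(iii) gives
\begin{equation}\label{identity}
\begin{split}
J(h+k)-J(h)={}&\int_Q\big(E(\zeta,h+k)-E(\zeta,h)\big)\\
&+\frac12\|z\|_2^2-\frac12\int_0^T\Gamma(z,z;\lambda)\,dt .
\end{split}
\end{equation}
The second line is $O(\|k\|_1^2)$, uniformly on bounded sets of data. We call $h$ an \emph{extremal} if $E(\zeta,h)=0$ a.e. An extremal satisfies $h\in\partial f(\zeta)$ a.e., so it is bounded. Local solutions are understood in the sense of $\mathbb L^2(Q)$ and have finite cost.

Every local solution is an extremal. Indeed, suppose that $E(\zeta,m)<E(\zeta,h)$ on a set of positive measure, for some $m\in\R^3$. Then for some $n$ there are sets $D$ of arbitrarily small positive measure on which $|h|\le n$ and $E(\zeta,m)\le E(\zeta,h)-1/n$. Replacing $h$ by $m$ on $D$ changes $J$ by at most $-|D|/n+C|D|^2<0$, a contradiction. Now let $(m,g(m))$ run through a countable dense subset of the graph of $g$ over $\{g<\infty\}$.

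Let $\Sigma$ be the closed set of points of $\R^3$ that have no neighbourhood on which $f$ is $C^{1,1}$. A map $\zeta\in C(\overline Q)^3$ has \emph{full rank} at $P\in\overline Q$ if there is a linear surjection $L:\R^4\to\R^3$ such that, near $P$, the map $\zeta-L$ is Lipschitz with constant smaller than the least singular value of $L$. This holds in particular if $\zeta$ extends near $P$ to a $C^1$ map whose space-time derivative has rank three at $P$. We call $\zeta$ \emph{transversal} if it has full rank at every point of $\zeta^{-1}(\Sigma)$.

\begin{definition}\label{regular}
A control $\hat h$ with $J(\hat h)<\infty$ is a \emph{regular solution} of $(\mathbf P)$ if:

$(\mathbf R_1)$ there are $\mu,\rho>0$ such that $J(h)\ge J(\hat h)+\mu\|h-\hat h\|_1^2$ whenever $\|h-\hat h\|_2\le\rho$;

$(\mathbf R_2)$ its switching function $\hat\zeta$ is transversal.
\end{definition}

Condition $(\mathbf R_1)$ is weaker than the quadratic growth in $L^2$ stated in \cite[Theorem 3.1]{AG}. For \eqref{gM} with $\M$ convex, $\nabla f(y)$ is the projection of $y/\gamma$ onto $\M$, so $\Sigma=\emptyset$ and $(\mathbf R_2)$ is void.

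\begin{lemma}\label{trans}
Let $\hat\zeta$ be transversal, and let $X_0$ be a closed ball whose interior contains $\hat\zeta(\overline Q)$. The following statements hold with uniform constants for all $\zeta$ with $\|\zeta-\hat\zeta\|_{W^{1,\infty}(Q)}$ small enough, all $\eps>0$ and all $1\le r<\infty$.

\noindent{\rm(i)} The map $\zeta$ is transversal and $\|\osc(\zeta,\eps)\|_r\le C(\eps+\omega_r(\eps,X_0))$. In particular $\int_Q\osc(\zeta,\eps)\le C\eps$.

\noindent{\rm(ii)} Fix an open set $D\subset Q$ and a compact set $X\subset\R^3$. Suppose that each point of $X$ is the value of $\hat\zeta$ at a point of $D$ where $\hat\zeta$ has full rank. Then $\|\osc(\zeta,\eps)\|_{L^r(D)}\ge c\,\omega_r(\eps,X)$.
\end{lemma}
\begin{proof}
Let $\hat\zeta$ have full rank at $P$. Let $s$ be the least singular value of the corresponding $L$, let $n$ be a unit vector in $\ker L$, and put $\pi(P')=s\,n\cdot P'$. The linear map $(L,\pi)$ of $\R^4$ also has least singular value $s$. Hence, for $\zeta$ close to $\hat\zeta$, the map $(\zeta,\pi)$ is uniformly bi-Lipschitz on a fixed relatively open neighbourhood $N$ of $P$, and $\zeta$ has full rank on $N$. Thus $|N\cap\zeta^{-1}(Z)|\le C|Z|$ for all Borel sets $Z\subset\R^3$.

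Cover the compact set $\hat\zeta^{-1}(\Sigma)$ by finitely many such $N$. Outside their union, $\zeta$ takes values in a fixed compact set disjoint from $\Sigma$, on which $\osc(\cdot,\eps)\le C\eps$. Together with Lemma \ref{conv}(ii), this proves (i).

If $P\in D$, take $N\subset D$. By the contraction principle, $(\zeta,\pi)(N)$ contains a fixed neighbourhood of $(\hat\zeta,\pi)(P)$. So $|N\cap\zeta^{-1}(Z)|\ge c|Z|$ for Borel subsets $Z$ of a fixed neighbourhood of $\hat\zeta(P)$. Finitely many of these neighbourhoods cover $X$, which gives (ii).
\end{proof}

\section{EXISTENCE AND STABILITY OF PERTURBED OPTIMAL CONTROLS}
For $\phi\in V_2$, let $J_\phi$ be the cost with initial velocity $u_0+\phi$. Given a regular solution $\hat h$ of $(\mathbf P)$ and the radius $\rho$ from $(\mathbf R_1)$, put
\[
\mathcal B=\{h:\|h-\hat h\|_2\le\rho\},\qquad \mathcal B_\phi=\{h\in\mathcal B:J_\phi(h)\le J_\phi(\hat h)\}.
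\]
A \emph{perturbed solution} is a local minimizer $h_\phi$ of $J_\phi$ that belongs to $\mathcal B_\phi$.

\begin{theorem}\label{upper}
Assume $(\mathbf A)$. Let $\hat h$ be a regular solution, let $X_0$ be as in Lemma \ref{trans}, and let $R>0$. There are $C,\eps_0>0$ with the following properties.

\noindent{\rm(i)} If $\phi\in V_2$ and $0<|\phi|_1\le R$, then every perturbed solution satisfies
\begin{gather}
|h_\phi-\hat h|\le\osc(\hat\zeta,C|\phi|_0)\quad\text{a.e.\ in }Q,\label{pointwise}\\
\|h_\phi-\hat h\|_r\le C\big(|\phi|_0+\omega_r(C|\phi|_0,X_0)\big)\qquad(1\le r<\infty).\label{Lr}
\end{gather}
{\rm(ii)} If $|\phi|_2\le R$ and $|\phi|_0\le\eps_0$, then a perturbed solution exists.
\end{theorem}
\begin{proof}
\textbf{Step 1: the estimate.} Let $h=\hat h+k\in\mathcal B_\phi$, and let $\lambda_{\phi,s}$ be the adjoint state of $(u_0+\phi,\hat h+sk)$. By Lemma \ref{diff}, the tracking term has derivative $\int_Q\lambda_{\phi,s}\cdot k$ with respect to $s$. The terms containing $g$ and $a$ are the same in $J$ and $J_\phi$. Therefore
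\begin{equation}\label{compare}
\begin{split}
\mu\|k\|_1^2&\le J(h)-J(\hat h)\le\big(J(h)-J(\hat h)\big)-\big(J_\phi(h)-J_\phi(\hat h)\big)\\
&=\int_0^1\!\int_Q(\lambda_{0,s}-\lambda_{\phi,s})\cdot k\,ds\le C|\phi|_0\|k\|_1 .
\end{split}
\end{equation}
Let $\zeta$ be the switching function of $(u_0+\phi,h)$. By \eqref{compare} and Lemma \ref{diff}(ii),
\begin{equation}\label{L1}
\|k\|_1+\|\zeta-\hat\zeta\|_\infty\le C|\phi|_0 .
\end{equation}
If $h$ is a perturbed solution, then $h\in\partial f(\zeta)$ and $\hat h\in\partial f(\hat\zeta)$ a.e. This gives \eqref{pointwise}, and Lemma \ref{trans}(i) gives \eqref{Lr}.

\textbf{Step 2: localization.} From now on let $|\phi|_2\le R$, with $|\phi|_0$ small. By \eqref{L1}, Lemma \ref{diff}(iv) and Lemma \ref{trans}(i), there is $K$ such that, for every $h\in\mathcal B_\phi$,
\begin{equation}\label{unif}
\|\zeta-\hat\zeta\|_{W^{1,\infty}(Q)}\le1,\qquad\int_Q\osc(\zeta,\eps)\le K\eps\quad(\eps>0).
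\end{equation}
Thus $h^*=\nabla f(\zeta)$ is defined a.e.\ and is uniformly bounded, and $\|h^*-\hat h\|_1\le C|\phi|_0$.

From \eqref{identity} and \eqref{compare} we get $\int_QE(\hat\zeta,h)\le C|\phi|_0^2$. Since $\hat h$ and $\hat\zeta$ are bounded, $(\mathbf A)$ gives the pointwise bound $|k|^2\le C|k|+CE(\hat\zeta,h)$. So, if $|\phi|_0$ is small enough, both $h$ and $h^*$ lie within $\rho/3$ of $\hat h$ in $\mathbb L^2(Q)$. Consequently every control that equals $h$ or $h^*$ at each point belongs to $\mathcal B$.

\textbf{Step 3: compactness.} Let $(h_n)\subset\mathcal B_\phi$ be a minimizing sequence for $J_\phi$ on $\mathcal B$. Define $\zeta_n$ and $h_n^*$ as above, and put $\mathcal E_n=\int_QE(\zeta_n,h_n)$. Given $N\in\mathbb N$, split $Q$ into $N$ measurable sets that carry equal parts of $\|h_n-h_n^*\|_1$. On one of them the integral of $E(\zeta_n,h_n)$ is at least $\mathcal E_n/N$. Replace $h_n$ by $h_n^*$ on that set. By \eqref{identity},
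\[
\inf_{\mathcal B}J_\phi\le J_\phi(h_n)-\frac{\mathcal E_n}N+\frac C{N^2}.
\]
Hence $\limsup_n\mathcal E_n\le C/N$ for every $N$. So $\mathcal E_n\to0$, and \eqref{excess} gives $\|h_n-h_n^*\|_1\to0$.

By \eqref{unif}, a subsequence of $(\zeta_n)$ converges uniformly, and $\|h_n^*-h_m^*\|_1\le K\|\zeta_n-\zeta_m\|_\infty$. Along this subsequence $h_n$ converges in $L^1$ to some $h_\phi$, with $\|h_\phi-\hat h\|_2\le\rho/3$. By Fatou's lemma and Lemma \ref{diff}(i), $h_\phi$ minimizes $J_\phi$ on $\mathcal B$. It is an interior point of $\mathcal B$, so it is a perturbed solution.
\end{proof}

\section{LOWER BOUNDS WITH RESPECT TO INITIAL DATA}
The next theorem shows that the modulus in \eqref{Lr} is attained for every control cost.

\begin{theorem}\label{lower}
Assume $(\mathbf A)$ and let $X\subset\R^3$ be compact. There are data $a,u_d$, fields $\phi_1,\phi_2,\phi_3\in\bigcap_sV_s$, an open neighbourhood $U$ of $0$ in $V_2$, and $c>0$ with the following properties. For each $u_0\in U$, problem $(\mathbf P)$ has a unique global solution $h[u_0]$. This solution is regular, and it satisfies $(\mathbf R_1)$ for every $\rho>0$. Moreover,
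\begin{equation}\label{lowerest}
\max_{i,\pm}\big\|h[u_0\pm\eps\phi_i]-h[u_0]\big\|_r\ge c\,\omega_r(\eps,X)\qquad(1\le r<\infty)
\end{equation}
whenever $\eps>0$ and the seven initial velocities involved lie in $U$.

One can always take $u_d=0$ and $a$ affine in $x$. If $0\notin X\cup\Sigma$, one can instead take $a=0$ and $u_d\in L^\infty(V_0)$.
\end{theorem}

The proof uses two lemmas on extremals whose state is nearly at rest. Given $K,R\ge1$, $0<\delta\le1$ and $0<\tau\le\min\{1,T\}$, we say that an extremal satisfies $(\mathbf H)$ if its state, adjoint state and switching function obey
\begin{gather}
\|\zeta\|_\infty\le R,\qquad \|u\|_{L^\infty(V_1)}\le\delta,\label{H1}\\
\tau^{1/4}\|\lambda\|_{L^\infty(0,\tau;V_3)}\le\delta,\qquad \|\lambda\|_{L^\infty(\tau,T;V_3)}\le\delta,\label{H2}\\
\int_0^\tau\!\!\int_\Omega\osc(\zeta,\eps)\,dxdt\le\delta\eps,\qquad \sup_{t>\tau}\int_\Omega\osc(\zeta,\eps)\,dx\le K\eps\qquad(\eps>0).\label{H3}
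\end{gather}
We put $K'=KT+1$, so that $\int_Q\osc(\zeta,\eps)\le K'\eps$.

\begin{lemma}\label{global}
There is $\delta_0=\delta_0(K,R)>0$ with the following property. If an extremal $h$ satisfies $(\mathbf H)$ with $\delta\le\delta_0$, then $J(h+k)\ge J(h)+\mu\|k\|_1^2$ for some $\mu>0$ and all $k\in\mathbb L^2(Q)$.
\end{lemma}
\begin{proof}
We have $\|h\|_\infty\le C(1+R)$, and $(\mathbf A)$ gives $\int_QE(\zeta,h+k)\ge\frac{c_0}2\|h+k\|_2^2-C_R$. By \eqref{G1}, \eqref{energy}, \eqref{H1} and \eqref{H2},
\[
\int_0^T|\Gamma(z,z;\lambda)|\,dt\le C\|z\|_{L^\infty(V_1)}^2\int_0^T|\lambda|_3\,dt\le C\delta\big(1+\|h+k\|_2^2\big).
\]
For small $\delta$, identity \eqref{identity} therefore proves the claim when $\|k\|_2\ge R_1$, where $R_1$ depends only on $R$. If $\|k\|_2\le R_1$, then Lemma \ref{diff}(i) and \eqref{H2} bound the same integral by $C_R\,\delta\|k\|_1^2$. On the other hand, $\int_QE(\zeta,h+k)\ge\|k\|_1^2/(4K')$ by \eqref{excess}. Decreasing $\delta$ finishes the proof.
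\end{proof}

Let $w_\phi$ be the solution of \eqref{back} with $\bar u=0$ and $F=e^{-\nu tA}\phi$, namely
\begin{equation}\label{free}
w_\phi(t)=(2\nu A\Lambda)^{-1}e^{-\nu tA}\big(I-e^{-2\nu(T-t)A}\big)\phi .
\end{equation}
This is the linear response of the adjoint state at rest when the control is kept fixed. The next lemma shows that reoptimizing the control changes it little if $w_\phi$ is concentrated near $t=0$.

\begin{lemma}\label{response}
There are $\delta_1,C_K>0$, depending on $K$ but not on $R,\tau,a,u_d$, with the following property. If extremals $h$ and $h'$ for $u_0$ and $u_0+\phi$ both satisfy $(\mathbf H)$ with $\delta\le\delta_1$, then
\[
\|\lambda'-\lambda-w_\phi\|_\infty\le C_K\big(\|w_\phi\|_{L^2(0,T;L^\infty(\Omega))}+\delta^{1/2}|\phi|_1\big).
\]
\end{lemma}
\begin{proof}
We use the notation of Lemma \ref{diff}, with $k=h'-h$, and put $N=\|k\|_1+|\phi|_1$. Let $z_k$ solve $\partial_t\Lambda z_k+\nu A\Lambda z_k=\mathcal Pk$ with $z_k(0)=0$, and let $\xi_k$ solve \eqref{back} with $\bar u=0$ and $F=z_k$. Duality and Lemma \ref{backlem} give
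\begin{equation}\label{positive}
\int_Qk\cdot\xi_k=\|z_k\|_2^2\ge0,\qquad\|\xi_k\|_\infty\le C\|k\|_1 .
\end{equation}
We first show that
\begin{equation}\label{split}
\eta=w_\phi+\xi_k+e,\qquad\|e\|_\infty\le C\delta N .
\end{equation}
The function $e$ solves \eqref{back} with $\bar u=0$ and right-hand side
\[
\tilde z-\Gamma(z,\cdot\,;\lambda)-\Gamma(u',\cdot\,;\eta),\qquad\text{where }\tilde z=z-e^{-\nu tA}\phi-z_k .
\]
By \eqref{H2} and Lemma \ref{diff}(i), $\|\Gamma(z,\cdot\,;\lambda)\|_{L^2(V_{-1})}\le C\delta N$. The equation of $\eta$ then gives $\|\eta\|_W\le CN$, so $\|\Gamma(u',\cdot\,;\eta)\|_{L^2(V_{-1})}\le C\delta N$ by \eqref{H1}. Finally, if $\xi$ solves \eqref{back} with $\bar u=0$ and an arbitrary $F$, then
\[
\int_0^T\langle F,\tilde z\rangle\,dt=-\frac12\int_0^T\Gamma(u+u',z;\xi)\,dt\le C\delta N\|F\|_{L^2(V_{-1})}.
\]
Thus $\|\tilde z\|_{L^2(V_1)}\le C\delta N$, and \eqref{split} follows.

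It remains to bound $\|k\|_1$, and we may assume $k\ne0$. Both controls are extremals, so $E(\zeta,h')+E(\zeta',h)=-\eta\cdot k$. Put $\beta(t)=\|w_\phi(t)\|_{L^\infty(\Omega)}$ and $s(t)=\beta(t)+\|k\|_1/(4K')$. Lemma \ref{conv}(iii), \eqref{positive} and \eqref{split} yield
\[
\int_Qs|k|-\int_Qs\osc(\zeta,s)\le-\int_Q\eta\cdot k\le\int_Q\beta|k|+C\delta N\|k\|_1 .
\]
By \eqref{H3} and the bound $\sup\beta\le C|\phi|_1$,
\[
\int_Qs\osc(\zeta,s)\le K\int_0^Ts^2dt+\delta\sup s^2\le\frac{\|k\|_1^2}{8K'}+2K\|\beta\|_{L^2}^2+C\delta|\phi|_1^2 .
\]
Combining the two inequalities, we get
\[
\frac{\|k\|_1^2}{8K'}\le2K\|\beta\|_{L^2}^2+C\delta\big(\|k\|_1^2+|\phi|_1^2\big).
\]
For small $\delta$ this gives $\|k\|_1\le C_K(\|\beta\|_{L^2}+\delta^{1/2}|\phi|_1)$. The lemma now follows from \eqref{positive} and \eqref{split}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Case 1 is the construction with $u_d=0$. Case 2 is the construction with $a=0$, under the assumption $0\notin X\cup\Sigma$. Fix $x_0\in\Omega$. The parameters are chosen in the order in which they appear.

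\textbf{Step 1: the constant $K$.} In Case 1, consider a map $y(x)=\sigma(x-x_0)+\theta(x)$ on $\Omega$, where $\sigma\ge1$ and $\theta$ has supremum norm and Lipschitz constant at most $1/2$. It expands distances by a factor of at least $\sigma/2$. By Lemma \ref{conv}(ii),
\[
\int_\Omega\osc(y(x),\eps)\,dx\le8\sigma^{-3}\omega_1(\eps,B(0,C\sigma))\le K\eps ,
\]
with $K\ge1$ independent of $\sigma$. In Case 2, since $0\notin\Sigma$, we can choose $K\ge1$ with $|\Omega|\osc(y,\eps)\le K\eps$ for all $y$ near $0$ and all $\eps>0$.

\textbf{Step 2: the directions.} Let $\Psi_i=\nabla\times(3\chi\,e_i\times x)$, where $\chi\in C_0^\infty(B(0,2))$ equals $1$ on $B(0,1)$. For small $\ell$, the field $\psi_i(x)=\Psi_i((x-x_0)/\ell)$ lies in $\mathcal V$, equals $6e_i$ on $B(x_0,\ell)$, and satisfies $|\psi_i|_1\le C\ell^{1/2}$. Set
\[
\phi_i=2\nu A\Lambda\big(I-e^{-2\nu TA}\big)^{-1}\psi_i .
\]
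By \eqref{free}, we have $w_{\phi_i}(0)=\psi_i$ and
\[
\|w_{\phi_i}\|_{L^2(0,T;L^\infty(\Omega))}\le C\|e^{-\nu tA}\psi_i\|_{L^2(V_2)}\le C\ell^{1/2}.
\]
Fix $\ell$ so that this is at most $1/(4C_K)$. By continuity there is $\tau_0\in(0,T)$ such that
\begin{equation}\label{D}
|w_{\phi_i}-6e_i|\le\tfrac12\qquad\text{on }D=B(x_0,\ell)\times(0,\tau_0).
\end{equation}

\textbf{Step 3: the profile.} In Case 1, take $a(x)=\sigma(x-x_0)$ with $\sigma\ge1$ and $X\subset B(0,\sigma\ell)$, and put $R=\|a\|_\infty+1$.

In Case 2 we use vortex rings with swirl. In cylindrical coordinates $(\varrho,\varphi,x_3)$, put $s=\varrho-2$ and
\[
Y_0=\varrho^{-1}\chi_0(s^2+x_3^2)\,\big(-x_3e_\varrho+e_\varphi+s\,e_3\big),
\]
where $\chi_0$ is smooth, positive on $(-\infty,1)$ and zero on $[1,\infty)$. This field is smooth, solenoidal and supported in a solid torus. Inside the torus, its direction $n=Y_0/|Y_0|$ has third component $n_3=s(1+s^2+x_3^2)^{-1/2}$. Thus $\partial_sn_3>0$, while $\partial_\varphi n=e_3\times n$ is horizontal and nonzero. So $n$ has rank two. On the compact set $\{x_3=0,\ |s|\le1/\sqrt2\}$ it takes every unit value with $|n_3|\le1/\sqrt3$.

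Every unit vector has a coordinate of modulus at most $1/\sqrt3$. Let $Y$ be the sum of three rescaled copies of $Y_0$, with axes parallel to $e_1,e_2,e_3$ and disjoint supports in $B(x_0,\ell)$. After multiplying $Y$ by a large constant, we have
\[
X\subset\{\theta Y(x):x\in B(x_0,\ell),\ 0<\theta<1\}.
\]
Moreover, the map $(x,\theta)\mapsto\theta Y(x)$ has rank three wherever it is nonzero. Put $R=\|Y\|_\infty+1$.

In both cases, fix $\delta\le\min\{1,\delta_0,\delta_1\}$ such that $C_K\delta^{1/2}|\phi_i|_1\le1/4$ for $i=1,2,3$.

\textbf{Step 4: an extremal for $u_0=0$.} In Case 1, put $\hat\zeta=a$. The control $\hat h=\nabla f(a)=\sigma^{-1}\nabla_x(f\circ a)$ is a gradient, so its state is $\hat u=0$. With $u_d=0$ its adjoint state is $\hat\lambda=0$, and $\hat h$ is an extremal. Choose $\tau\le\min\{\tau_0,\delta/K\}$.

In Case 2, for $\tau\le\min\{1,\tau_0\}$, put
\[
\hat\zeta(x,t)=(1-t/\tau)_+Y(x),\qquad\hat\lambda=-\hat\zeta,\qquad\hat h=\nabla f(\hat\zeta).
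\]
The map $\hat\zeta$ is transversal, so $\hat h$ is defined a.e. Let $\hat u$ be its state, and set
\[
u_d=\hat u+\partial_t\Lambda\hat\lambda-\nu A\Lambda\hat\lambda-\Gamma(\hat u,\cdot\,;\hat\lambda).
\]
By \eqref{G2}, $u_d\in L^\infty(V_0)$. For this target, $\hat\lambda$ is the adjoint state and $\hat h$ is an extremal.

The control $\hat h$ is bounded independently of $\tau$. For $t>\tau$ it is a constant vector, hence a gradient. So \eqref{energy} gives $\|\hat u\|_{L^\infty(V_1)}\le C_Y\tau^{1/2}$. Apply Lemma \ref{trans}(i) to $(1-t)Y$ on $\Omega\times(0,1)$ and rescale time. This gives $\int_0^\tau\int_\Omega\osc(\zeta,\eps)\le C_Y\tau\eps$ for all $\zeta$ close to $\hat\zeta$ in $W^{1,\infty}(Q)$. Here $C_Y$ does not depend on $\tau$. Fix $\tau$ so small that $C_Y\tau^{1/2}+\tau^{1/4}|Y|_3\le\delta/2$.

\textbf{Step 5: conclusion.} Consider any extremal whose state and adjoint state are close enough to $\hat u$ and $\hat\lambda$ in the norms of Lemma \ref{diff}(iv). In both cases, Steps 1 and 4 show that it satisfies $(\mathbf H)$. Its switching function satisfies both parts of Lemma \ref{trans}, with the present $D$ and $X$. By Lemma \ref{global}, it is the unique global solution for its initial velocity, and it is regular with any $\rho$.

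This applies first to $\hat h$ itself. Theorem \ref{upper}(ii) then provides a local solution $h[u_0]$ for every $u_0$ that is small in $V_2$. By \eqref{L1} and Lemma \ref{diff}(iv), the previous paragraph applies to $h[u_0]$ for all $u_0$ in an open neighbourhood $U$ of $0$.

Write $\zeta[u_0]$ for the switching function of $h[u_0]$. Lemma \ref{response} with $\phi=\pm\eps\phi_i$, together with \eqref{D}, gives
\[
\big|\zeta[u_0\pm\eps\phi_i]-\zeta[u_0]\pm6\eps e_i\big|\le\eps\qquad\text{on }D .
\]
By Lemma \ref{conv}(iv),
\[
\osc(\zeta[u_0],\eps)\le14\max_{i,\pm}\big|h[u_0\pm\eps\phi_i]-h[u_0]\big|\qquad\text{a.e.\ on }D .
\]
Taking $L^r(D)$ norms and using Lemma \ref{trans}(ii), we obtain \eqref{lowerest}.
\end{proof}

The controls $h[u_0]$, $u_0\in U$, are uniformly bounded and globally optimal. So, for large $\rho$, the controls $h[u_0\pm\eps\phi_i]$ are perturbed solutions of $h[u_0]$, and Theorem \ref{upper} applies to them. We call a regular solution \emph{Lipschitz stable in $L^r$} if its perturbed solutions satisfy $\|h_\phi-\hat h\|_r\le C|\phi|_0$ for all $\phi$ that are small in $V_2$.

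\begin{corollary}
Assume $(\mathbf A)$ and let $1<r<\infty$. All regular solutions, for all data $(u_0,u_d,a)$, are Lipschitz stable in $L^r$ if and only if $f\in W^{2,r}_{\rm loc}(\R^3)$.
\end{corollary}
\begin{proof}
By Theorems \ref{upper} and \ref{lower}, the first property holds exactly when $\omega_r(\eps,X)=O(\eps)$ for every compact $X$. This bound controls the difference quotients of $\nabla f$, so it implies $f\in W^{2,r}_{\rm loc}$. The converse follows from Lemma \ref{conv}(i) and Young's convolution inequality.
\end{proof}

\section{SHARP RATES FOR CLOSED CONTROL SETS}
We now take $g$ as in \eqref{gM}. We call $\M$ a \emph{perforated convex set} if $\M=\mathcal K\setminus\bigcup_jB_j$, where $\mathcal K$ is closed and convex and the $B_j\subset\mathcal K$ are pairwise disjoint open balls. For $d\in\{1,2,3\}$ and $0<\eps<1/2$, put
\[
\vartheta_{d,r}(\eps)=\begin{cases}\eps&\text{if }r<d\text{ or }r=1,\\ \eps\,\big(\log(1/\eps)\big)^{1/d}&\text{if }r=d>1,\\ \eps^{d/r}&\text{if }r>d.\end{cases}
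\]

\begin{theorem}\label{main}
Let $\M\subset\R^3$ be closed and nonconvex, let $g$ be given by \eqref{gM}, and let $1\le r<\infty$. Then $d=3-\dim_H\Med(\M)$ belongs to $\{1,2,3\}$, and the following statements hold.

\noindent{\rm(i)} Let $\hat h$ be a regular solution. If $|\phi|_2\le1$ and $|\phi|_0>0$ is small enough, then perturbed solutions exist, and each of them satisfies
\[
\|h_\phi-\hat h\|_r\le C\,\vartheta_{d,r}(|\phi|_0).
\]
{\rm(ii)} There are data $a,u_d$, fields $\phi_1,\phi_2,\phi_3\in\bigcap_sV_s$ and an open neighbourhood $U$ of $0$ in $V_2$ such that, for each $u_0\in U$, there is a unique global solution $h[u_0]$, this solution is regular, and for all small $\eps>0$
\[
c\,\vartheta_{d,r}(\eps)\le\max_{i,\pm}\big\|h[u_0\pm\eps\phi_i]-h[u_0]\big\|_r\le C\,\vartheta_{d,r}(\eps).
\]
If $0\notin\overline{\Med(\M)}$, one can take $a=0$.

\noindent{\rm(iii)} All regular solutions, for all data $(u_0,u_d,a)$, are Lipschitz stable in $L^2$ if and only if $\M$ is a perforated convex set.
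\end{theorem}

It remains to compute $\omega_r$. Let $\Pi(y)$ be the set of nearest points of $y$ in $\M$. The rule for the subdifferential of a maximum gives $\partial f(y)=\operatorname{conv}\Pi(y/\gamma)$. By rescaling we may take $\gamma=1$ in the next two lemmas. Then $\Med=\Med(\M)$ is the set where $f$ is not differentiable, so it is a Borel null set. We use two published results.

\emph{The Bunt-Motzkin theorem} \cite{Mo}. A nonempty closed subset of $\R^3$ is convex if and only if every point has a unique nearest point in it.

\emph{The local Steiner formula} \cite{CH}; see also \cite[Section 2.3]{CLM}. For a finite convex function $f$ on $\R^3$ there are nonnegative locally finite Borel measures $F_0,\dots,F_3$, with $F_0$ the Lebesgue measure, such that
\begin{equation}\label{steiner}
|P_s(Z)|=\sum_{j=0}^3s^jF_j(Z),\qquad P_s(Z)=\{y+sp:y\in Z,\ p\in\partial f(y)\},
\end{equation}
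for all bounded Borel sets $Z$ and all $s>0$.

\begin{lemma}\label{rates}
Let $\M$ be closed and nonconvex. Then $d=3-\dim_H\Med\in\{1,2,3\}$ and $\Sigma=\overline{\Med}$. For every compact $X$ we have $\omega_r(\eps,X)\le C\vartheta_{d,r}(\eps)$ for small $\eps$. There is a compact set $S\subset\Med$ such that every compact neighbourhood $X$ of $S$ also satisfies $\omega_r(\eps,X)\ge c\,\vartheta_{d,r}(\eps)$ for small $\eps$.
\end{lemma}
\begin{proof}
Define $d$ for the moment as the least $j$ with $F_j(\Med)>0$, and as $\infty$ if there is none. Then $d\ge1$.

\textbf{Step 1: a weak-type bound.} Put $\kappa(y)=\sup_{\eps>0}\osc(y,\eps)/\eps$. We claim that, for compact $X$ and $0<s\le1$,
\begin{equation}\label{weaktype}
|\{y\in X:\kappa(y)>8/s\}|\le C_Xs^d,
\end{equation}
where the right-hand side is zero if $d=\infty$.

Let $y\in X$, and let $y'$ minimize $sf+\frac12|\cdot-(1+s)y|^2$. Then $(1+s)y=y'+sp$ for some $p\in\partial f(y')$. By monotonicity of $\partial f$, we have $|y'|\le2|y|+|p_0|$ for $p_0\in\partial f(0)$. Thus $y'$ and $p$ stay in a fixed ball $B$.

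Suppose that $y'\notin\Med$, so that $\Pi(y')=\{p\}$. Then $(y'-p)\cdot(m-p)\le\frac12|m-p|^2$ for all $m\in\M$, and $y'-p=(1+s)(y-p)$. If $|y''-y|\le\eps$ and $m\in\Pi(y'')$, it follows that
\[
\tfrac12|m-p|^2\le(y''-p)\cdot(m-p)\le\frac{|m-p|^2}{2(1+s)}+\eps|m-p| .
\]
So $|m-p|\le4\eps/s$, and $\kappa(y)\le8/s$. The set in \eqref{weaktype} is therefore contained in $(1+s)^{-1}P_s(\Med\cap B)$, and \eqref{steiner} proves the claim.

Note also that $|y'-y|\le Cs$. If $X$ is disjoint from $\overline{\Med}$, a small fixed $s$ therefore shows that $\kappa$ is bounded on $X$. Hence $\Sigma=\overline{\Med}$.

\textbf{Step 2: the dimension.} The set $\Med$ is nonempty by the Bunt-Motzkin theorem. It is a countable union of compact sets $S$, on each of which $\diam\partial f\ge\delta_S>0$. Let $N_s$ be the closed $s$-neighbourhood of such an $S$. On $N_s$ we have $\osc(\cdot,s)\ge\delta_S$, so \eqref{weaktype} gives $|N_s|\le Cs^d$ for small $s$. This excludes $d=\infty$ and shows that $\dim_H\Med\le3-d$.

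Now fix one of these sets with $F_d(S)>0$. For $y\in S$ and $s\le1$, formula \eqref{steiner} gives $F_d(B(y,s))\le s^{-d}|P_s(B(y,s))|\le Cs^{3-d}$. The mass distribution principle yields $\dim_HS\ge3-d$. Hence $d=3-\dim_H\Med$. Since $P_{s/C}(S)\subset N_s$, we also have
\begin{equation}\label{Ns}
|N_s|\ge cs^d\qquad(0<s\le1).
\end{equation}

\textbf{Step 3: upper bounds.} The case $r=1$ is Lemma \ref{conv}(ii). In general $\osc(\cdot,\eps)\le\min\{C,\eps\kappa\}$ on $X$, and \eqref{weaktype} gives
\[
\omega_r(\eps,X)^r\le C\eps^r\Big(1+\int_1^{C/\eps}t^{r-1-d}\,dt\Big).
\]
For $r>1$ this is the required bound.

\textbf{Step 4: lower bounds.} Choose $s_0\in(0,1)$ with $N_{6s_0}\subset X$, and let $\eps\le s_0$. Since $\osc(\cdot,\eps)\ge\delta_S$ on $N_\eps$, inequality \eqref{Ns} gives $\omega_r(\eps,X)\ge c\,\eps^{d/r}$. This settles the case $r>d$.

Let $\Theta=\eps^{-1}\osc(\cdot,\eps)\mathbf 1_X$. For $\eps\le s\le s_0$ and $y\in N_s$, Lemma \ref{conv}(i) and Fubini's theorem give
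\[
\delta_Ss^2\le C\Delta f(B(y,4s))\le\frac C{\eps^3}\int_{B(y,5s)}\Delta f(B(y',\eps/2))\,dy'\le C\int_{B(y,5s)}\Theta .
\]
Taking $s=s_0$ yields $\|\Theta\|_{L^1}\ge c$, so $\omega_r(\eps,X)\ge c\,\eps$ for every $r$. The same inequality shows that the Hardy-Littlewood maximal function $\Theta^*$ is at least $c/s$ on $N_s$ for all $s\in[\eps,s_0]$. By \eqref{Ns}, $\|\Theta^*\|_{L^d}^d\ge c\log(s_0/\eps)$. If $d>1$, the maximal inequality transfers this bound to $\Theta$. This settles the case $r=d$.
\end{proof}

The next lemma is essentially contained in \cite{Mo,WF,AC}. We include a short proof.

\begin{lemma}\label{holes}
A closed nonconvex set $\M$ has $d=3$ if and only if it is a perforated convex set.
\end{lemma}
\begin{proof}
A perforated convex set contains $\partial\mathcal K$ and every sphere $\partial B_j$. So its medial axis is the countable set of centres of the $B_j$, and $d=3$.

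Conversely, let $\dim_H\Med=0$ and $y_0\in\Med$. Let $B$ be the open ball with centre $y_0$ and radius $\operatorname{dist}(y_0,\M)$, and put $Z=\operatorname{conv}\Pi(y_0)\subset\overline B$. Suppose that a boundary point $p$ of $Z$ lies in $B$, and let $n$ be an outer unit normal to $Z$ at $p$. The resolvent $(I+\partial f)^{-1}$ is nonexpansive, so the curve
\[
y(s)=(I+\partial f)^{-1}(y_0+p+sn),\qquad s\ge0,
\]
is continuous. We have $y(0)=y_0$, and $y(s)\ne y_0$ for $s>0$ because $p+sn\notin Z$. For small $s$, the subgradient $y_0+p+sn-y(s)\in\partial f(y(s))$ lies in $B$, hence outside $\M$. This forces $y(s)\in\Med$. So $\Med$ contains a nonconstant curve, which is impossible.

Thus $B$ does not meet the boundary of $Z$. It does meet $Z$, since $\Pi(y_0)$ contains two points. By connectedness $Z=\overline B$. The extreme points of $Z$ belong to $\Pi(y_0)$, so $\partial B\subset\M$, and $B$ is a connected component of $\R^3\setminus\M$.

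The balls obtained from different points of $\Med$ are therefore disjoint. Their union with $\M$ is a closed set $\mathcal K$, because its complement is the union of the other components. If $y\notin\mathcal K$, then $y\notin\Med$, and every nearest point of $y$ in $\mathcal K$ lies in $\M$. So this nearest point is unique, and $\mathcal K$ is convex by the Bunt-Motzkin theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (i) follows from Theorem \ref{upper} and Lemma \ref{rates}. For (ii), apply Theorem \ref{lower} to a compact neighbourhood $X$ of $\gamma S$, and use Lemma \ref{rates} and (i). If $0\notin\overline{\Med(\M)}$, then $0\notin\Sigma$, and $X$ can be chosen to avoid $0$. Finally, $\vartheta_{d,2}(\eps)=O(\eps)$ exactly when $d=3$. So (iii) follows from (i), (ii) and Lemma \ref{holes}.
\end{proof}

\begin{remark}
\textbf{1.} For convex $\M$, estimate \eqref{pointwise} gives Lipschitz stability even in $L^\infty$. By Theorem \ref{main}(ii), for $r\ge3$ no nonconvex set has Lipschitz stability in $L^r$ at all regular solutions.

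\textbf{2.} If $\M$ is a perforated convex set with finitely many holes and $\hat\zeta$ is $C^1$, then $(\mathbf R_2)$ holds as soon as the centres of the holes are regular values of $\hat\zeta/\gamma$. We do not claim that regularity holds for generic data. If $a=0$ and $0\in\overline{\Med(\M)}$, then $(\mathbf R_2)$ always fails, because $\hat\zeta(\cdot,T)=0$. So the condition for taking $a=0$ in Theorem \ref{main}(ii) cannot be dropped.

\textbf{3.} Other control costs give other exponents. Let $g(m)=\frac1q\sum_i|m_i|^q$ on $[-1,1]^3$ and $g=+\infty$ elsewhere, with $q>3$. Then $\partial_if(y)=\operatorname{sign}(y_i)\min\{1,|y_i|^{1/(q-1)}\}$. Direct integration shows that $\omega_2(\eps,X)$ is of exact order $\eps^{\frac12+\frac1{q-1}}$ for every ball $X$ centred at $0$. By Theorems \ref{upper} and \ref{lower}, every exponent in $(1/2,1)$ is the sharp one for some convex cost.

For $q=4$, Case 1 of the construction has the polynomial integrand $\frac12|u|^2+\frac14\sum_ih_i^4-a\cdot h$, which is strictly convex in $h$. At $u_0=0$ the second variation is $\|z_k\|_2^2+3\int_Q\sum_i\hat h_i^2k_i^2$, which is positive for all $k\ne0$. Yet the sharp exponent is $5/6$. For general integrands, \cite[Theorem 4.3]{AG} therefore needs a further hypothesis that excludes such degeneracy in $h$. We have not used that theorem.
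\end{remark}

\end{document}
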